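# Conditional quantiles of censored functional data under ergodicity alone: frailty and a lattice condition for the Cox model

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the conditional quantiles of a randomly censored lifetime, up to a finite horizon, at the next observed value of a functional covariate. Serial dependence is restricted only by stationarity and ergodicity. Each censoring time is independent of the covariate and lifetime with the same index.

The main result concerns the Cox model with an unknown continuous baseline and a merely measurable relative risk. If the conditional probability of surviving to the horizon has a known positive lower bound, a single estimator is consistent for every ergodic sequence whose relative risk is non-lattice. The bound can be replaced by a known tail envelope for the relative risk that is lighter than every Poisson tail.

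For nonatomic covariate laws we prove four converses. An envelope of Poisson order does not suffice. Consistency cannot be extended to any nonzero lattice relative risk that stays strictly within the bound. It is impossible in the other generalized odds-rate models, including proportional odds. It is also impossible if censoring is only conditionally independent of the lifetime given the covariate.

The proofs rest on upper and lower bounds for the limiting error in terms of the unobserved heterogeneity that a model can conceal.

## 1 Introduction

In many applications a scalar response has to be predicted from a curve, and the observations form a time series. Conditional quantiles suit this task because they yield predictive intervals. The nonparametric theory for independent or mixing curves is presented in Ferraty and Vieu (2006).

Mixing can be hard to verify, and it fails for some simple processes. Laïb and Louani (2010) therefore developed kernel methods for stationary ergodic functional data. Chaouch and Khardani (2013) carried this approach to conditional quantiles of a censored response, and studied rates and asymptotic normality at a fixed curve.

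Their hypotheses go well beyond ergodicity. The conditional law is Hölder in the covariate. Small-ball probabilities given the past have the same order as the unconditional ones, a condition still in use (Chaouch and Bouchentouf, 2026). Most importantly, a Markov-type condition says that the past is irrelevant to the response once the current covariate is known. This leaves open what can be learned from ergodicity itself. They also raise the possibility of weakening independent censoring to conditional independence given the covariate.

Even without censoring, some restriction is needed. Adams and Nobel (1998) and Nobel (1999) proved that no density or regression estimator is consistent for all ergodic processes. The positive results known to us restrict either the regression function or the noise:

- Yakowitz, Györfi, Kieffer and Morvai (1999) need a known Lipschitz constant, and Morvai, Kulkarni and Nobel (1999) a known bound on the variation.
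- Nobel and Adams (2001) and Hanneke (2021) allow measurable regression functions, but impose independence or mixing conditions on the noise.

Universal forecasting schemes (Morvai, Yakowitz and Algoet, 1997) have a different target, the conditional law given the entire past.

In this paper we show that both restrictions can be dropped in the proportional hazards model of Cox (1972),
$$\mathbb P(T>t\mid X=x)=e^{-r(x)\Lambda(t)},\qquad 0\le t<\tau .$$
The baseline $\Lambda$ is unknown and continuous, $r$ is a measurable function on a separable metric space, and the covariate and censoring laws are unknown. Suppose that survival to the horizon $\tau$ has conditional probability at least a known positive constant. Then one estimator is consistent for **every** stationary ergodic sequence in which $r(X)$ is not confined to a lattice $\{0,a,2a,\dots\}$.

The lattice condition cannot be removed. Consider a nonatomic covariate space split into two unknown groups. Our estimator learns their quantiles if the hazard ratio is $\sqrt2$, but no estimator with the same guarantee also handles the ratio $2$. We further show that the result depends on the proportional hazards form and on the independence of censoring from the covariate.

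The explanation comes from frailty, that is, unobserved heterogeneity among subjects with the same covariate. An ergodic process can make a frailty look like a function of the covariate over arbitrarily long periods. We prove that in the models considered this is the only obstacle to consistency. The problem then becomes one of deciding whether a frailty mixture of the model can lie in the model again.

Related identification questions for independent data are studied by Elbers and Ridder (1982), Hougaard (1986) and Liu (2026). Here the frailty law may depend arbitrarily on the covariate, and the model must hold both before and after mixing. Our results concern the existence of consistent estimators. We claim no rates and no computational efficiency.

Section 2 defines the models and the estimator. Section 3 states the general bounds, and Section 4 the results for the Cox model. The proofs are in Section 5, with intermediate lemmas proved in the Appendix.

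## 2 Notations and definitions

### 2.1 Conditional quantiles under random censorship

The covariates $X_i$ take values in a complete separable metric space $(E,d)$. For a separable semi-metric space, one passes to the completed quotient. Let $T_i\ge0$ be the lifetimes and $C_i\ge0$ the censoring times. We observe
$$O_i=(X_i,Y_i,\delta_i),\qquad Y_i=T_i\wedge C_i,\qquad \delta_i=\mathbf 1\{T_i\le C_i\}.$$
Fix a horizon $\tau\in(0,\infty)$. The observations for $T_i\wedge\tau$ can be computed from those for $T_i$, so from now on $T_i\in[0,\tau]$.

Let $\mathcal M$ be the set of probability laws on $[0,\tau]$. Put $q_\alpha(M)=\inf\{t:M[0,t]\ge\alpha\}$ and
$$W(M,M')=\int_0^1|q_\alpha(M)-q_\alpha(M')|\,d\alpha=\int_0^\tau|M(t,\tau]-M'(t,\tau]|\,dt .$$
This distance is at most $\tau$, metrizes weak convergence, and makes $\mathcal M$ compact.

For a law $P$ of $(X,T)$, let $\mu_P$ be the law of $X$, called the *design*, and let $F_P(x)\in\mathcal M$ be the conditional law of $T$ given $X=x$. The conditional quantiles are $q_\alpha(x)=q_\alpha(F_P(x))$.

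An *estimator* is a sequence of Borel maps $(O_1,\dots,O_n,x)\mapsto\widetilde F_n(x)\in\mathcal M$. Its *loss* is the integrated quantile error $W(\widetilde F_n(X_{n+1}),F_P(X_{n+1}))$.

### 2.2 Models and frailty representations

A model is specified by:

- a compact metric space $\Theta$ of common parameters;
- a Polish space $U$ of individual parameters;
- a continuous map $K:E\times\Theta\times U\to\mathcal M$;
- a weakly compact set $\mathcal L$ of laws on $U$.

The model $\mathcal P$ consists of the laws
$$P_{\mu,\theta,m}(dx,dt)=\mu(dx)\,K(x,\theta,m(x))(dt),$$
where $\mu$ is any design, $\theta\in\Theta$, and $m:E\to U$ is any Borel map such that the law of $m(X)$ belongs to $\mathcal L$. We write $\mathcal P_\mu$ for the members with design $\mu$. The model is *unconstrained* if $U$ is compact and $\mathcal L$ contains every law on $U$.

**Definition 2.1.** A *frailty representation* of $P\in\mathcal P_\mu$ is a pair $(\theta,\pi)$, with $\theta\in\Theta$ and $\pi$ a Markov kernel from $E$ to $U$, such that $\bar\pi:=\int\pi_x\,\mu(dx)\in\mathcal L$ and
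$$F_P(x)=\int K(x,\theta,u)\,\pi_x(du)\quad\text{for }\mu\text{-almost every }x .$$
Its *spread* is
$$\sigma(\theta,\pi)=\iint W\big(K(x,\theta,u),F_P(x)\big)\,\pi_x(du)\,\mu(dx).$$
We write $\Delta(P)$ for the supremum of the spreads of all representations of $P$. A kernel is *stratified* if $x\mapsto\pi_x$ takes countably many values.

The parameter $\theta$ of a representation may differ from the one that generated $P$.

### 2.3 An estimator of conditional quantiles

Let
$$\bar G_n(t-)=\prod_{s<t}\Big(1-\frac{\#\{i\le n:Y_i=s,\ \delta_i=0\}}{\#\{i\le n:Y_i\ge s\}}\Big)$$
be the Kaplan–Meier estimator of the censoring survival function, the product being over observed times. With the usual inverse weights, put
$$\widehat P_nf=\frac1n\sum_{i=1}^n\frac{\delta_i\,f(X_i,Y_i)}{\bar G_n(Y_i-)} .$$

Fix sequences of functions $(f_l)_{l\ge1}$ on $E\times[0,\tau]$ and $(\varphi_l)_{l\ge1}$ on $E\times\mathcal M$. Choose them bounded by 1, 1-Lipschitz for the sum metrics, and such that each sequence determines weak convergence of probability laws. This is possible by separability. Set
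$$\operatorname{dist}(Q,Q')=\sum_l2^{-l}|Qf_l-Q'f_l|,\qquad \Phi(x,M)=\big(2^{-l}\varphi_l(x,M)\big)_{l\ge1}\in\ell^2 .$$

*Step 1: fit the model.* Enumerate a countable weakly dense subset $\mathcal D$ of $\mathcal P$. Let $\widehat Q_0$ be its first element. For $n\ge1$, let $\widehat Q_n$ be the first $Q\in\mathcal D$ with
$$\operatorname{dist}(Q,\widehat P_n)<\inf_{Q'\in\mathcal D}\operatorname{dist}(Q',\widehat P_n)+1/n .$$
Let $\widehat\mu_n$ be the design of $\widehat Q_n$, and let $\Gamma_n$ be the law of $(X,F_{\widehat Q_n}(X))$ for $X\sim\widehat\mu_n$.

*Step 2: transfer the fit to the observed covariates.* The fitted design may be singular to the true one, so we cannot simply evaluate $F_{\widehat Q_n}$ at $X_{n+1}$. Instead, set $D_0=0$ and
$$M_i\in\operatorname*{argmin}_{M\in\mathcal M}\langle D_{i-1},\Phi(X_i,M)\rangle,\qquad D_i=D_{i-1}+\Phi(X_i,M_i)-\int\Phi\,d\Gamma_{i-1}.\tag{1}$$
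The criterion is jointly continuous and $\mathcal M$ is compact, so the minimizer can be chosen in a Borel way. Thus $M_{k+1}=A_k(O_1,\dots,O_k;X_{k+1})$ for Borel maps $A_k$. Rule (1) is a form of Blackwell's (1956) approachability and of herding (Welling, 2009).

*Step 3: average over window lengths.* Let $\widehat F_n(x)$ be the law with quantile function
$$\widehat q_{n,\alpha}(x)=\frac1{n+1}\sum_{k=0}^n q_\alpha\big(A_k(O_{n-k+1},\dots,O_n;x)\big).\tag{2}$$
This is a standard way of turning a cumulative bound into a one-step bound; see Han, Jana and Wu (2021).

## 3 Assumptions and main results

We use three assumptions.

- **(A1)** The sequence $(X_i,T_i,C_i)_{i\ge1}$ is stationary and ergodic.
- **(A2)** $C_1$ is independent of $(X_1,T_1)$. Its distribution function $G$ is continuous and $G(\tau)<1$.
- **(A3)** The law $P$ of $(X_1,T_1)$ belongs to $\mathcal P$.

*Comments on the hypotheses.* Conditions (A2) and (A3) involve a single time index. Given $X_i$, the lifetime $T_i$ may depend on the past and on the other covariates. The censoring times may be serially dependent and may depend on the other subjects. There is no small-ball condition.

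For an estimator $\widetilde F$, put
$$\mathcal R(\widetilde F,P)=\sup\ \limsup_{n\to\infty}\ \mathbb E\,W\big(\widetilde F_n(X_{n+1}),F_P(X_{n+1})\big),$$
where the supremum is over all sequences satisfying (A1) and (A2) with $(X_1,T_1)\sim P$. We call $\widetilde F$ *consistent at $P$* if $\mathcal R(\widetilde F,P)=0$.

### 3.1 Upper bound

**Theorem 3.1.** *Assume (A1)–(A3).*

1. *Almost surely, $\displaystyle\limsup_n\frac1n\sum_{i=1}^nW(M_i,F_P(X_i))\le\Delta(P)$.*
2. *The estimator (2) satisfies $\mathcal R(\widehat F,P)\le\Delta(P)$.*
3. *If the design $\mu$ is known and $\mathcal D$ is taken to be a dense subset of $\mathcal P_\mu$, then almost surely*
$$\limsup_n\int W\big(F_{\widehat Q_n}(x),F_P(x)\big)\,\mu(dx)\le\Delta(P).$$

### 3.2 Lower bound

By a *Bernoulli sequence* we mean a sequence obtained by applying a fixed measurable function to the present and past of a two-sided i.i.d. sequence. Such a sequence is stationary and ergodic.

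**Theorem 3.2.** *Let $P\in\mathcal P$ have a nonatomic design $\mu$, and let $(\theta,\pi)$ be a frailty representation of $P$. Suppose that the model is unconstrained or that $\pi$ is stratified. Then every estimator satisfies*
$$\mathcal R(\widetilde F,P)+\sup_m\mathcal R(\widetilde F,P_{\mu,\theta,m})\ \ge\ \sigma(\theta,\pi).$$
*In the first case the supremum is over all Borel maps $m$. In the second it is over those for which $m(X)$ has law $\bar\pi$. The bound remains true if only Bernoulli sequences are allowed, with an independent i.i.d. censoring sequence of known law.*

**Corollary 3.3.** *For an unconstrained model and a nonatomic design $\mu$,*
$$\tfrac12\sup_{P\in\mathcal P_\mu}\Delta(P)\ \le\ \inf_{\widetilde F}\sup_{P\in\mathcal P_\mu}\mathcal R(\widetilde F,P)\ \le\ \sup_{P\in\mathcal P_\mu}\Delta(P).$$
*An estimator consistent on $\mathcal P_\mu$ exists if and only if $\Delta$ vanishes on $\mathcal P_\mu$.*

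Two extreme cases connect these bounds to earlier work. First, let $U$ be a point, let $\Theta$ be the set of maps $E\to\mathcal M$ with a given Hölder exponent and constant, under pointwise convergence, and let $K(x,\theta)=\theta(x)$. Then $\Delta=0$, which gives a censored functional analogue of the result of Yakowitz et al. (1999).

Second, let $U=\mathcal M$ and $K(x,\theta,u)=u$, with no constraint. Every conditional law is a mixture of point masses, so $\Delta(P)>0$ unless $T$ is a function of $X$. This gives an impossibility result of Nobel's (1999) type.

### 3.3 Application to predictive intervals

**Corollary 3.4.** *Assume (A1)–(A3) and $\Delta(P)=0$, and suppose that the laws $F_P(x)$ have no atoms in $[0,\tau)$. Let $0<\alpha<\alpha'<1$ and $B=\{x:F_P(x)[0,\tau)>\alpha'\}$. Then*
$$\Big|\mathbb P\big(\widehat q_{n,\alpha}(X_{n+1})<T_{n+1}\le\widehat q_{n,\alpha'}(X_{n+1})\,\big|\,X_{n+1}\big)-(\alpha'-\alpha)\Big|\,\mathbf 1_B(X_{n+1})\longrightarrow0\quad\text{in }L^1 .$$

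## 4 The Cox model under ergodicity alone

Put $\Psi_0(s)=e^{-s}$ and $\Psi_\rho(s)=(1+\rho s)^{-1/\rho}$ for $\rho>0$. The generalized odds-rate model (Dabrowska and Doksum, 1988) is
$$\mathbb P(T>t\mid X=x)=\Psi_\rho\big(r(x)\Lambda(t)\big),\qquad0\le t<\tau .\tag{3}$$
The value $\rho=0$ gives the Cox model, and $\rho=1$ gives proportional odds. The baseline $\Lambda:[0,\tau)\to[0,1]$ is nondecreasing and right-continuous. The relative risk $r:E\to[0,\infty)$ is Borel.

Fix $b>0$ and a nondecreasing function $h:[0,\infty)\to[0,\infty]$ that vanishes on $[0,b)$ and tends to infinity. Let $\mathcal P_{\rho,h}$ consist of the laws (3) satisfying the envelope condition
$$\mathbb P(r(X)>u)\le e^{-h(u)},\qquad u\ge0.\tag{4}$$
This is a model in the sense of Section 2.2. The baselines form a compact subset of $L^1[0,\tau)$, and (4) defines a closed and tight set of laws on $U=[0,\infty)$.

The main example is $h=\infty$ on $[b,\infty)$. For the Cox model, the restriction then says that the conditional probability of surviving to the horizon is at least $e^{-b}$.

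Call $\Lambda$ *regular* if it is continuous, $\Lambda(0)=0$ and $\Lambda\not\equiv0$. Call a nonnegative random variable *lattice* if, for some $a>0$, it lies in $\{0,a,2a,\dots\}$ almost surely. Let $\mathcal P^*_{\rho,h}$ consist of the members of $\mathcal P_{\rho,h}$ with a regular baseline and a non-lattice $r(X)$. In particular, $r(X)$ is non-lattice whenever its law has a nonzero continuous part.

**Theorem 4.1.** *Consider the Cox model.*

1. *If $h(u)/(u\log u)\to\infty$ as $u\to\infty$, then $\Delta(P)=0$ for every $P\in\mathcal P^*_{0,h}$. Hence the estimator (2), built from $\mathcal P_{0,h}$, is consistent on $\mathcal P^*_{0,h}$, and Corollary 3.4 applies there.*
2. *If $h(u)=O(u\log u)$ as $u\to\infty$, then for every nonatomic $\mu$, no estimator is consistent at all members of $\mathcal P^*_{0,h}$ with design $\mu$.*
3. *Let $h$ be any envelope. Let $P\in\mathcal P_{0,h}$ have a nonatomic design, a regular baseline and a lattice relative risk with $0<\operatorname{ess\,sup}r(X)<b$. Then no estimator is consistent on $\mathcal P^*_{0,h}\cup\{P\}$.*

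Lattices arise because a subject with risk $ka$ behaves like the first failure among $k$ independent components with risk $a$. Making the components heterogeneous changes the baseline but keeps the hazards proportional. Part 1 shows that, below the Poisson threshold, heterogeneity can be concealed only in the lattice case.

The next theorem shows that the Cox model is isolated within the family (3).

**Theorem 4.2.** *Let $\rho>0$ and let $h$ be any envelope. Every $P\in\mathcal P_{\rho,h}$ with a regular baseline and $0<\operatorname{ess\,sup}r(X)<b$ has $\Delta(P)>0$. For every nonatomic $\mu$, no estimator is consistent at all members of $\mathcal P^*_{\rho,h}$ with design $\mu$.*

Finally, (A2) cannot be weakened to conditional independence at a single time index, even when the baseline is known and censoring is arbitrarily light.

**Theorem 4.3.** *Let $\mu$ be nonatomic and $0<\varepsilon\le b/4$. No estimator has expected loss tending to zero for all sequences that satisfy (A1) and the following conditions:*

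- *the law of $(X_1,T_1)$ belongs to $\mathcal P^*_{0,h}$, with design $\mu$ and baseline $t/\tau$;*
- *given $X_1$, the variable $C_1$ is independent of $T_1$ and exponential, with rate in $[\varepsilon/(2\tau),3\varepsilon/(2\tau)]$.*

## 5 Proofs of main results

### 5.1 The upper bound

Write $\mu=\mu_P$. The following three lemmas are proved in the Appendix.

**Lemma 5.1.** *Under (A1)–(A3), $\widehat Q_n\to P$ weakly, almost surely.*

**Lemma 5.2.** *Let $Q_n\in\mathcal P$ converge weakly to $P\in\mathcal P$, and let $F':E\to\mathcal M$ be continuous. Then*
$$\limsup_n\int W(F_{Q_n},F')\,d\mu_{Q_n}\le\Delta(P)+\int W(F_P,F')\,d\mu .$$

**Lemma 5.3.** *Under (A1)–(A3), $\|D_n\|/n\to0$ almost surely.*

**Proof of Theorem 3.1.** Let $\Pi_n$ be the empirical law of $(X_i,M_i)_{i\le n}$, and put $\bar\Gamma_n=n^{-1}\sum_{i\le n}\Gamma_{i-1}$. By the ergodic theorem and Lemma 5.1, the first marginals of both sequences converge weakly to $\mu$, almost surely. Since $\mathcal M$ is compact, both sequences are tight.

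By Lemma 5.3, their limits along any common convergent subsequence agree on every $\varphi_l$, and hence coincide. Thus, almost surely,
$$\Pi_ng-\bar\Gamma_ng\to0\quad\text{for every bounded continuous }g.\tag{5}$$

Fix $\varepsilon>0$. There is a continuous $F':E\to\mathcal M$ with $\int W(F_P,F')\,d\mu<\varepsilon$. To obtain one, approximate $F_P$ by a finitely valued map. Choose compact subsets of its level sets carrying almost all the mass, and mix its values using a continuous partition of unity that agrees with the indicators on these subsets.

Apply (5) to $g(x,M)=W(M,F'(x))$. The triangle inequality, the ergodic theorem and Lemma 5.2 give, almost surely,
$$\limsup_n\frac1n\sum_{i\le n}W(M_i,F_P(X_i))\le\limsup_n\Pi_ng+\varepsilon\le\limsup_n\Gamma_ng+\varepsilon\le\Delta(P)+2\varepsilon .$$
Letting $\varepsilon\downarrow0$ along a sequence proves part 1.

By (2), convexity and stationarity,
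$$\mathbb E\,W\big(\widehat F_n(X_{n+1}),F_P(X_{n+1})\big)\le\frac1{n+1}\sum_{i=1}^{n+1}\mathbb E\,W(M_i,F_P(X_i)).$$
Since $W\le\tau$, part 2 follows from part 1 and the reverse Fatou lemma.

For part 3, Lemma 5.1 still holds with the same proof, and $\widehat\mu_n=\mu$. The integral in question is at most $\Gamma_ng+\varepsilon$, so Lemma 5.2 applies again. ∎

**Proof of Corollary 3.4.** Write $X=X_{n+1}$, $T=T_{n+1}$ and $w_n=W(\widehat F_n(X),F_P(X))$. By Theorem 3.1, $w_n\to0$ in probability. For $a\in\{\alpha,\alpha'\}$ and small $\eta>0$, monotonicity of quantile functions gives
$$q_{a-\eta}(X)-w_n/\eta\le\widehat q_{n,a}(X)\le q_{a+\eta}(X)+w_n/\eta .$$
When $w_n\le\eta^2$, the indicators of $\{T\le\widehat q_{n,a}(X)\}$ and $\{T\le q_a(X)\}$ can therefore differ only if
$$T\in[q_{a-\eta}(X)-\eta,\ q_{a+\eta}(X)+\eta].$$

For $x\in B$, these intervals decrease as $\eta\downarrow0$ to $[q_a(x),q_{a+}(x)]\subset[0,\tau)$, which has zero $F_P(x)$-mass. The law of $(X,T)$ does not depend on $n$. Hence the probability that $X\in B$ and the indicators differ tends to zero. On $B$, the interval $(q_\alpha(x),q_{\alpha'}(x)]$ has conditional probability $\alpha'-\alpha$, which completes the proof. ∎

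### 5.2 The lower bound

The next lemma makes a frailty imitate a covariate effect. The idea of imitating a sequence of alternatives goes back to Adams and Nobel (1998) and Nobel (1999). Slowly switching coordinates are also used, for a testing problem, by Yao (2026).

Fix an estimator $\widetilde F$ and Borel maps
$$\vartheta:E\times U\times(0,1)^2\to[0,\tau]\times[0,\infty),\qquad N:E\times U\to\mathcal M .$$
Given a sequence $(X_i,U_i)$, generate $(T_i,C_i)=\vartheta(X_i,U_i,V_i)$, where the $V_i$ are i.i.d. uniform and independent of that sequence. Put
$$e_n=\mathbb E\,W\big(\widetilde F_n(X_{n+1}),N(X_{n+1},U_{n+1})\big).$$

**Lemma 5.4.** *Let $\mu$ be nonatomic, let $\pi$ be a kernel from $E$ to $U$, and let $\kappa\ge0$. Suppose that $\limsup_ne_n\le\kappa$ whenever $(X_i)$ is a Bernoulli sequence with marginal $\mu$ and $U_i=m(X_i)$ for a Borel map $m$. Then $\liminf_ne_n\le\kappa$ for some Bernoulli sequence $(X_i,U_i)$ with marginal $\mu(dx)\pi_x(du)$.*

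*If $\pi$ is stratified, the hypothesis is needed only for maps $m$ with $m(X_1)\sim\bar\pi$.*

**Proof.** *Coordinates.* Let $\mathbb T=\mathbb R/\mathbb Z$. Let $J(x)$ index the value of $\pi_x$ if $\pi$ is stratified, and take $J$ constant otherwise. Choose a Borel map $g:E\times\mathbb T\to U$ such that $g(x,Z)\sim\pi_x$ for uniform $Z$. In the stratified case, let $g$ depend on $x$ only through $J(x)$.

Any two nonatomic Borel probability laws on Polish spaces are isomorphic (Kechris, 1995, Theorem 17.41). Applying this on each level set of $J$ of positive measure gives Borel maps $\chi$ and $\xi=(\xi_k)_{k\ge1}:E\to\mathbb T^{\mathbb N}$ with the following property. If $J_0$ has the law of $J$ under $\mu$, and $\omega$ is independent and uniform on $\mathbb T^{\mathbb N}$, then $X=\chi(J_0,\omega)$ has law $\mu$, and $J(X)=J_0$ and $\xi(X)=\omega$ almost surely.

*Sequences with a frailty.* Let $(J_i)_{i\in\mathbb Z}$ be i.i.d. with the law of $J$, and let $(Z_i)_{i\in\mathbb Z}$ be i.i.d. uniform on $\mathbb T$. For $p=(p_k)\in(0,1]^{\mathbb N}$, let $(S_{k,i})_{i\in\mathbb Z}$ be the stationary chain on $\mathbb T$ that, at each time, is redrawn uniformly with probability $p_k$ and otherwise stays unchanged. Take all these sequences independent, and set
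$$X_i=\chi\big(J_i,(Z_i+S_{k,i})_{k\ge1}\big),\qquad U_i=g(X_i,Z_i).\tag{6}$$
Each $S_{k,i}$ is the uniform variable drawn at the most recent redrawing, so (6) is a Bernoulli sequence. The vector $(Z_i+S_{k,i})_k$ is uniform and independent of $(J_i,Z_i)$. Thus $X_i\sim\mu$ is independent of $Z_i$, and $(X_i,U_i)$ has the required marginal. Denote the corresponding value of $e_n$ by $e_n(p)$.

*Freezing one coordinate.* In (6), replace the $k$th chain by a constant $s\in\mathbb T$. The vector passed to $\chi$ is still uniform and independent of $J_i$, so we again have a Bernoulli sequence with $X_i\sim\mu$. But now $Z_i=\xi_k(X_i)-s$ almost surely. Hence
$$U_i=m_{k,s}(X_i),\qquad m_{k,s}(x)=g(x,\xi_k(x)-s).$$
In the stratified case $U_i$ is the same function of $(J_i,Z_i)$ as before, so $m_{k,s}(X_i)\sim\bar\pi$.

Let $\bar e_n(p,k)$ be the value of $e_n$ for this sequence, averaged over uniform $s$. It does not depend on $p_k$. The hypothesis and the reverse Fatou lemma give
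$$\limsup_n\bar e_n(p,k)\le\kappa\quad\text{for all }p\text{ and }k.\tag{7}$$

*Comparison.* For a set $I$ of coordinates, hold the chains indexed by $I$ at their time-1 values during times $1,\dots,n+1$. This changes the first $n+1$ terms of (6) with probability at most $n\sum_{k\in I}p_k$. The law of the modified terms does not depend on $(p_k)_{k\in I}$. Therefore
$$|e_n(p)-\bar e_n(p,k)|\le\tau np_k,\qquad |e_n(p)-e_n(p')|\le\tau n\sum_{k:\,p_k\ne p'_k}(p_k+p'_k).\tag{8}$$

*Choice of $p$.* Start with $p^{(0)}_k=2^{-k}$ and $k_0=n_0=1$. At stage $j\ge1$, proceed as follows.

- Choose $k_j>k_{j-1}$ with $n_{j-1}2^{-k_j}\le1/j$.
- By (7), choose $n_j>n_{j-1}$ with $\bar e_{n_j}(p^{(j-1)},k_j)\le\kappa+1/j$.
- Obtain $p^{(j)}$ from $p^{(j-1)}$ by replacing coordinate $k_j$ with $\min\{2^{-k_j},1/(jn_j)\}$.

Each coordinate is changed at most once, so the limit $p$ has positive coordinates. It agrees with $p^{(j)}$ below index $k_{j+1}$, and both are bounded by $2^{-k}$. By (8),
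$$e_{n_j}(p)\le\kappa+\frac1j+\frac\tau j+4\tau n_j2^{-k_{j+1}}\le\kappa+\frac{1+5\tau}j .$$
This proves the lemma. ∎

**Proof of Theorem 3.2.** Fix $G$ as in (A2). In Lemma 5.4 take
$$N(x,u)=K(x,\theta,u),\qquad\vartheta(x,u,(v,v'))=\big(q_v(N(x,u)),G^{-1}(v')\big).$$
If $U_i=m(X_i)$, the data satisfy (A1) and (A2) with marginal $P_{\mu,\theta,m}$, and $e_n$ is the expected loss. So the hypothesis of the lemma holds with $\kappa=\sup_m\mathcal R(\widetilde F,P_{\mu,\theta,m})$.

For the sequence supplied by the lemma, $(X_1,T_1)\sim P$, because $(\theta,\pi)$ represents $P$. By the triangle inequality, its expected loss is at least $\sigma(\theta,\pi)-e_n$. Taking the upper limit gives the bound. All sequences used are Bernoulli, with independent i.i.d. censoring of law $G$. ∎

**Proof of Corollary 3.3.** By Theorem 3.2, twice the worst-case value of $\mathcal R(\widetilde F,\cdot)$ on $\mathcal P_\mu$ is at least the spread of every representation of every $P\in\mathcal P_\mu$. By Theorem 3.1, the estimator (2) satisfies the upper bound. ∎

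### 5.3 The Cox model and the odds-rate models

We need the following fact. It is a special case of Ostrovskii's extension of the Marcinkiewicz theorem (see Linnik and Ostrovskii, 1977). A short proof is given in the Appendix.

**Lemma 5.5.** *Let $\nu$ be a law on $[0,\infty)$ such that*
$$\int e^{cu\log(1+u)}\,\nu(du)<\infty\quad\text{for every }c>0.\tag{9}$$
*Its Laplace transform is entire. If that transform has no complex zero, then $\nu$ is a point mass.*

**Proof of Theorem 4.1, part 1.** Let $(\Lambda',\pi)$ represent $P\in\mathcal P^*_{0,h}$. The law $\bar\pi$ obeys the envelope (4). By the assumption on $h$,
$$\sum_k e^{c(k+1)\log(k+2)-h(k)}<\infty\quad\text{for every }c,$$
so $\bar\pi$ satisfies (9). Taking integer values of $c$, we see that $\pi_x$ satisfies (9) for almost every $x$.

Consequently, for all $x$ in a set $E_0$ of full measure, (9) holds for $\pi_x$, and the entire function $L_x(z)=\int e^{-zu}\pi_x(du)$ satisfies
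$$L_x(\Lambda'(t))=e^{-r(x)\Lambda(t)},\qquad0\le t<\tau .\tag{10}$$
Since $r(X)$ is non-lattice, there is $y\in E_0$ with $r(y)>0$. As $\Lambda$ is regular, (10) at $y$ shows that $\Lambda'$ takes infinitely many values in $[0,1]$. At each such value $s$, and for every $x\in E_0$,
$$r(y)\log L_x(s)=r(x)\log L_y(s).$$
Both sides are real analytic on $\mathbb R$, so they agree on $\mathbb R$. Differentiating gives an identity of meromorphic functions on $\mathbb C$:
$$r(y)\,\frac{L_x'}{L_x}=r(x)\,\frac{L_y'}{L_y}.\tag{11}$$

Suppose that $L_y$ has a zero $z_0$ of order $k\ge1$. Comparing residues in (11) gives
$$r(x)=\frac{r(y)}k\,\operatorname{ord}_{z_0}L_x\qquad\text{for every }x\in E_0 .$$
The orders are nonnegative integers, so $r(X)$ is lattice, a contradiction.

Thus $L_y$ has no zero, and $\pi_y$ is a point mass by Lemma 5.5. Then $L_y'/L_y$ is constant. By (11), every $L_x'/L_x$ with $x\in E_0$ is constant, so every such $\pi_x$ is a point mass. The spread is therefore zero, and Theorem 3.1 applies. ∎

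The negative results use a common construction.

**Lemma 5.6.** *Let $P\in\mathcal P_{\rho,h}$ have design $\mu$, relative risk $r$ and a regular baseline $\Lambda$. Let $\psi$ be continuous and strictly increasing on $[0,\infty)$, with $\psi(0)=0$ and $\psi(s)\ge s$. Let $\pi$ be a kernel such that $\bar\pi$ obeys (4), $\pi_x$ is nondegenerate on a set of positive measure, and, for almost every $x$,*
$$\int\Psi_\rho(us)\,\pi_x(du)=\Psi_\rho\big(r(x)\psi(s)\big),\qquad s\ge0.\tag{12}$$
*Then $\Delta(P)>0$.*

*Suppose in addition that $\mu$ is nonatomic, $\pi$ is stratified and $\bar\pi$ is non-lattice. Then no estimator is consistent both at $P$ and at all members of $\mathcal P^*_{\rho,h}$ with design $\mu$.*

**Proof.** The function $\Lambda'=\psi^{-1}\circ\Lambda$ is at most $\Lambda$, so it is a regular baseline. By (12), $(\Lambda',\pi)$ represents $P$. Different values of $u$ give different survival functions $\Psi_\rho(u\Lambda')$, so the spread is positive. Under the additional conditions, every $P_{\mu,\Lambda',m}$ with $m(X)\sim\bar\pi$ belongs to $\mathcal P^*_{\rho,h}$. Theorem 3.2 gives the second claim. ∎

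**Proof of Theorem 4.1, part 2.** Since $h$ is nondecreasing and $O(u\log u)$, there is $c>0$ such that $h(u)\le cu\log(eu/b)$ for all $u\ge b$. Let $\Lambda(t)=t/\tau$. Let $r$ take two values in $(0,b/2]$ with irrational ratio, each with probability $1/2$. This defines a law $P\in\mathcal P^*_{0,h}$.

Put $\gamma=1/(2c)$ and $\lambda=1/(e^2\gamma)$. Let $\pi_x$ be the law of $r(x)+\gamma B_x$, where $B_x$ is Poisson with mean $\lambda r(x)$. Then (12) holds with
$$\psi(s)=s+\lambda(1-e^{-\gamma s}).$$
For $u\ge b$, the event $r(x)+\gamma B_x>u$ implies $B_x\ge cu$. The mean of $B_x$ is at most $\lambda b/2=cb/e^2$, so the Chernoff bound gives
$$\pi_x(u,\infty)\le\Big(\frac b{eu}\Big)^{cu}\le e^{-h(u)} .$$
For $u<b$, condition (4) is vacuous. The kernel is stratified and nondegenerate. The law $\bar\pi$ has atoms at both values of $r$, so it is non-lattice. Lemma 5.6 applies. ∎

**Proof of Theorem 4.1, part 3.** After a change on a null set, we may assume that $r(x)=ak(x)$ with $k(x)$ a nonnegative integer, and that $(1+\varepsilon)\sup r<b$ for some $\varepsilon>0$. Let $R_1,R_2,\dots$ be i.i.d. uniform on $[a,(1+\varepsilon)a]$, and let $\pi_x$ be the law of $R_1+\dots+R_{k(x)}$. Then (12) holds with
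$$\psi(s)=-a^{-1}\log\mathbb E\,e^{-sR_1}\ge s .$$
The kernel is stratified and supported in $[0,b]$. It is nonatomic wherever $r(x)>0$, so $\bar\pi$ is non-lattice. Lemma 5.6 applies. ∎

**Proof of Theorem 4.2.** We use the following identity of Cifarelli and Regazzini (1990). Let $R$ be the mean of a Dirichlet random measure with concentration $1/\rho$ and base law $\nu$ on $[0,b]$. Then
$$\mathbb E\,(1+sR)^{-1/\rho}=\exp\Big(-\frac1\rho\int\log(1+sv)\,\nu(dv)\Big),\qquad s\ge0.\tag{13}$$
By Sethuraman (1994), $R=\sum_jw_jv_j$, where the $v_j$ are i.i.d. with law $\nu$ and independent of positive weights $w_j$ summing to one. Thus $R\in[0,b]$, and $R$ is nonatomic if $\nu$ is.

Choose $\varepsilon>0$ with $(1+\varepsilon)^2r(X)\le b$ almost surely. For $0<r\le b/(1+\varepsilon)^2$, let $y_r$ be the point of the open unit disc, with nonnegative imaginary part, such that
$$\frac b2(1+\operatorname{Re}y_r)=(1+\varepsilon)r,\qquad\frac b4(1-|y_r|^2)=\varepsilon r .$$
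This point exists because the required inequality $(\operatorname{Re}y_r)^2\le|y_r|^2$ reduces to $(1+\varepsilon)^2r\le b$. Let $z$ be distributed on the unit circle according to harmonic measure seen from $y_r$. Let $\nu_r$ be the law of $v=\frac b2(1+\operatorname{Re}z)$. It is nonatomic and supported in $[0,b]$.

For $s\ge0$, let $\zeta=\zeta(s)\in[0,1)$ solve $\zeta/(1-\zeta)^2=sb/4$. Then
$$1+sv=\frac{|1+\zeta z|^2}{(1-\zeta)^2}.$$
The function $z\mapsto\log|1+\zeta z|$ is harmonic near the closed disc. Therefore
$$\begin{aligned}\exp\int\log(1+sv)\,\nu_r(dv)&=\frac{|1+\zeta y_r|^2}{(1-\zeta)^2}\\&=1+\frac{sb}2(1+\operatorname{Re}y_r)-\frac{sb}4\,\zeta\,(1-|y_r|^2)\\&=1+r\,\psi_0(s),\end{aligned}\tag{14}$$
where $\psi_0(s)=s\,(1+\varepsilon-\varepsilon\zeta(s))\ge s$. The function $\psi_0$ does not depend on $r$. By the left side of (14), it is continuous and strictly increasing.

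Let $\pi_x$ be the law of the Dirichlet mean with base $\nu_{r(x)}$ when $r(x)>0$, and the point mass at 0 when $r(x)=0$. By (13) and (14), identity (12) holds with $\psi(s)=\psi_0(\rho s)/\rho$. Lemma 5.6 gives $\Delta(P)>0$.

For the second assertion, take a relative risk with two values in $(0,b)$ of irrational ratio, each with probability $1/2$. Then $P\in\mathcal P^*_{\rho,h}$, the kernel is stratified, and $\bar\pi$ is nonatomic. Lemma 5.6 applies again. ∎

**Proof of Theorem 4.3.** Suppose that such an estimator exists. Let $r$ take two values in $[b/4,b/2]$ with irrational ratio, each with probability $1/2$. Let $U=[-1/2,1/2]$, and let $\pi_x$ be uniform on $U$ for every $x$.

Choose $\vartheta$ so that, given $(x,u)$, the variables $T$ and $C$ are independent with the following laws:

- $T$ is the minimum of $\tau$ and an exponential variable with rate $(r(x)+\varepsilon u)/\tau$;
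- $C$ is exponential with rate $\varepsilon(1-u)/\tau$.

Let $N(x,u)$ be the law of $T$. The sum of the two rates, $\lambda(x)=(r(x)+\varepsilon)/\tau$, does not depend on $u$. For $y<\tau$, the pair $(Y,\delta)$ has densities
$$\frac{r(x)+\varepsilon u}\tau\,e^{-\lambda(x)y}\quad(\delta=1),\qquad\frac{\varepsilon(1-u)}\tau\,e^{-\lambda(x)y}\quad(\delta=0),$$
and it has mass $e^{-\lambda(x)\tau}$ at $(\tau,1)$. This law is affine in $u$.

If $U_i=m(X_i)$ with $m(X_1)$ uniform, the relative risk $r(X_1)+\varepsilon m(X_1)$ is nonatomic and lies in $(0,b)$. The data then satisfy the conditions of the theorem, so $e_n\to0$. Lemma 5.4 supplies a Bernoulli sequence with $U_1$ uniform and independent of $X_1$, for which $\liminf_ne_n=0$.

Since $\mathbb EU_1=0$, each observation $O_i$ of this sequence has the same law as under $u=0$. Using fresh i.i.d. randomization, draw $(T_i^*,C_i^*)$ from the conditional law of $(T,C)$ given $O_i$ in the model $u=0$. The sequence $(X_i,T_i^*,C_i^*)$ is Bernoulli, produces the same observations almost surely, and satisfies the conditions of the theorem. Its conditional lifetime law is $N(x,0)$.

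By the triangle inequality, the upper limit of its expected loss is at least $\mathbb E\,W(N(X_1,U_1),N(X_1,0))>0$. This is a contradiction. ∎

## Appendix

### Intermediate results for the upper bound

**Proof of Lemma 5.1.** We first show that $\widehat P_n$ has mass at most one. Let $R(s)$ be the number at risk at $s$, and let $d_1(s)$ and $d_0(s)$ count the uncensored and censored observations at $s$. Put $S_n(t-)=\prod_{s<t}(1-d_1(s)/R(s))$. Since
$$(1-d_1/R)(1-d_0/R)\ge1-(d_0+d_1)/R,$$
we have $S_n(s-)\bar G_n(s-)\ge R(s)/n$. Thus the weights are well defined, and their total at time $s$ is at most $S_n(s-)d_1(s)/R(s)$. These are the jumps of $1-S_n$, which sum to at most one.

Fix $t\le\tau$ with $\mathbb P(T_1\ge t)>0$, so that $\mathbb P(Y_1\ge t)>0$. The ergodic theorem and the usual Glivenko–Cantelli argument give almost sure uniform convergence of the two empirical subdistribution functions of $(Y,\delta)$. On an interval where the probability of being at risk is bounded away from zero, the product-limit estimator is a uniform-norm continuous functional of these functions (Gill and Johansen, 1990).

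Write $\bar G=1-G$. By (A2),
$$\mathbb P(Y_1\in ds,\ \delta_1=0)=\mathbb P(T_1>s)\,dG(s),\qquad\mathbb P(Y_1\ge s)=\mathbb P(T_1\ge s)\,\bar G(s).$$
As $G$ is continuous, the population value of the functional is $\bar G$. Hence $\sup_{s\le t}|\bar G_n(s-)-\bar G(s)|\to0$ almost surely.

For bounded Borel $f\ge0$, the ergodic theorem now gives, almost surely,
$$\liminf_n\widehat P_nf\ge\mathbb E\,\frac{\delta_1f(X_1,Y_1)\mathbf 1\{Y_1\le t\}}{\bar G(Y_1)}=\mathbb E\,f(X_1,T_1)\mathbf 1\{T_1\le t\}.$$
There is a sequence of such $t$ along which $\mathbb P(T_1\le t)\to1$. Thus $\liminf_n\widehat P_nf\ge Pf$ almost surely. Applying this to $1\pm f_l$ and using the mass bound yields $\widehat P_nf_l\to Pf_l$ for every $l$.

Finally, $P$ lies in the closure of $\mathcal D$, so
$$\operatorname{dist}(\widehat Q_n,P)\le2\operatorname{dist}(\widehat P_n,P)+1/n\to0 .\qquad∎$$

**Proof of Lemma 5.2.** This is a Young measure argument; compare Visintin (1984), where extremality turns weak convergence into strong convergence.

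Write $Q_n=P_{\mu_n,\theta_n,m_n}$, and pass to a subsequence realizing the upper limit. The laws of $(X,\theta_n,m_n(X))$, for $X\sim\mu_n$, are tight, because $\mu_n\to\mu$ and both $\Theta$ and $\mathcal L$ are compact. Along a further subsequence, $\theta_n\to\theta$, and the law of $(X,m_n(X))$ converges to some $\mu(dx)\pi_x(du)$ with $\bar\pi\in\mathcal L$.

For bounded Lipschitz $f$, the map
$$(x,\theta,u)\mapsto\int f(x,t)\,K(x,\theta,u)(dt)$$
is bounded and continuous. Passing to the limit in $Q_nf$ shows that $(\theta,\pi)$ represents $P$. The map $(x,\theta,u)\mapsto W(K(x,\theta,u),F'(x))$ is also bounded and continuous. So the integrals in the lemma converge to
$$\iint W(K(x,\theta,u),F'(x))\,\pi_x(du)\,\mu(dx)\le\sigma(\theta,\pi)+\int W(F_P,F')\,d\mu .\qquad∎$$

**Proof of Lemma 5.3.** We use a quadratic drift estimate over blocks, as in Neely (2010). Let $\beta(\nu,\nu')$ be the supremum of $|\nu f-\nu'f|$ over 1-Lipschitz functions on $E$ bounded by 1. This distance metrizes weak convergence. For $v\in\ell^2$, put
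$$H_v(x)=\min_{M\in\mathcal M}\langle v,\Phi(x,M)\rangle .$$
The function $H_v$ is bounded by $\|v\|$ and is $\|v\|$-Lipschitz. Also $|H_v-H_{v'}|\le\|v-v'\|$.

The increments of $D_i$ have norm at most 2, so $\|D_i\|\le2n$ for $i\le n$. Expanding the square and using (1),
$$\|D_n\|^2\le4n+2\sum_{i=1}^n\Big(H_{D_{i-1}}(X_i)-\int H_{D_{i-1}}\,d\widehat\mu_{i-1}\Big).$$
Replacing $\widehat\mu_{i-1}$ by $\mu$ changes the sum by at most $2n\sum_{i\le n}\beta(\widehat\mu_{i-1},\mu)$. By Lemma 5.1, this is $o(n^2)$ almost surely.

Fix an integer $L$, and let $\beta_{k,L}$ be the $\beta$-distance from $\mu$ to the empirical law of $X_{kL+1},\dots,X_{(k+1)L}$. Within this block, replacing $D_{i-1}$ by $D_{kL}$ changes each summand by at most $4L$. After the replacement, a complete block contributes at most $2nL\beta_{k,L}$, and the final incomplete block at most $4nL$. Therefore, almost surely,
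$$\limsup_n\frac{\|D_n\|^2}{n^2}\le4\lim_{j\to\infty}\frac1j\sum_{k=0}^{j-1}\beta_{k,L}.$$

The sequence $(\beta_{k,L})_k$ is bounded and stationary. So the limit on the right exists, and the right side has expectation $4\,\mathbb E\beta_{0,L}$. By ergodicity of $(X_i)$, this expectation tends to zero as $L\to\infty$. The left side does not depend on $L$, so it vanishes almost surely. ∎

### Intermediate result for the Cox model

**Proof of Lemma 5.5.** For $s,u\ge0$ and $c>0$,
$$su\le cu\log(1+u)+se^{s/c},$$
as one sees by separating the cases $u\ge e^{s/c}$ and $u<e^{s/c}$. Hence $L(z)=\int e^{-zu}\nu(du)$ is entire. Moreover, for each $c$ there is a constant $a_c$ with
$$\log|L(z)|\le a_c+|z|e^{|z|/c}.$$

Suppose that $L$ has no zero. Write $L=e^{-g}$, where $g$ is entire, real on $\mathbb R$, and $g(0)=0$. The Borel–Carathéodory inequality gives
$$|g(z)|\le2a_c+4|z|e^{2|z|/c}\quad\text{for every }c>0,$$
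so $g$ has exponential type zero.

On the closed right half-plane, $|L|\le1$ and hence $\operatorname{Re}g\ge0$. The Herglotz representation in the variable $w=(z-1)/(z+1)$ gives $|g(z)|\le g(1)(1+|w|)/(1-|w|)$ for $\operatorname{Re}z>0$. In particular,
$$|g(1+iy)|\le g(1)(4+y^2),\qquad y\in\mathbb R .$$
The entire function $(g(z)-g'(0)z)/z^2$ therefore has exponential type zero and is bounded on a line. By the Phragmén–Lindelöf principle, such a function is constant (Boas, 1954, Section 6.2).

Thus $g(z)=c_1z+c_2z^2$ with real coefficients. Nonnegativity of $\operatorname{Re}g$ on the positive real axis gives $c_2\ge0$, and on the imaginary axis it gives $c_2\le0$. So $L(z)=e^{-c_1z}$, and $\nu$ is a point mass. ∎
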